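# Noise-Stable Dictionary Learning at the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning recovers latent features from samples that each combine only some of them. When the dimension $\alpha m$, the sparsity $\rho m$ and the sample size $\gamma m$ are all proportional to the number $m$ of features, its behavior under noise has been described mainly by non-rigorous calculations. These predicted in 2013 that the optimal squared error is proportional to the noise variance as soon as $\gamma$ exceeds the counting bound $\alpha/(\alpha-\rho)$. We prove this prediction for Gaussian dictionaries and Bernoulli–Gaussian codes, for all $0<\rho<\alpha<1$. Above the bound, constrained least squares recovers both factors with error linear in the noise. The constant is independent of the dimension, and the noise may be adversarial. Below the bound, every estimator has constant error at every positive Gaussian noise level, even if the supports are revealed. The proof first identifies the codes up to a linear map and then uses their supports to determine that map.

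## 1 Introduction

Sparse linear models are used to describe images, neural recordings and the internal representations of language models. They also describe preference data, in which each labeler attends to a subset of the latent attributes of a text (Ng et al., 2025). The features often outnumber the observed dimensions, and the observations are noisy. A learned feature is meaningful only if a small perturbation of the data cannot replace it with a very different one.

How much data does this stability require? Krzakala, Mézard and Zdeborová (2013) and Sakata and Kabashima (2013) studied the question with the replica method. They predicted a transition at the point where the observations first outnumber the unknowns. Beyond it, the squared error should be of the order of the noise variance. Uniqueness of a noiseless factorization does not imply this, because the tolerable noise level could vanish as the dimension grows. Later work also questioned the approximations behind the prediction (Maillard et al., 2022; Barbier and Macris, 2022).

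Rigorous guarantees cover other regimes. One line of work gives global stability, but needs exponentially many samples at linear sparsity and has instance-dependent constants (Garfinkle and Hillar, 2019). A second studies a neighborhood of the true dictionary (Gribonval et al., 2015). A third gives algorithms under stronger sparsity assumptions (Arora et al., 2014; Barak et al., 2015; Novikov and White, 2023). To our knowledge, none gives dimension-free global stability for an overcomplete dictionary from $O(m)$ samples at linear sparsity (see Appendix A).

In this work, we prove the predicted transition. We start from the strategy that Ng et al. (2025), following Lachapelle et al. (2023), use for reward models: identify the representation up to a linear map, and then analyze the support of that map. They obtain the first step from a spanning assumption that fails for overcomplete dictionaries, and most of our proof supplies a replacement. Our contributions are:

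- Above the counting bound, we show that the factorization is globally Lipschitz stable over an explicit class that contains the truth (Theorem 1).
- We prove matching lower bounds, including constant error below the counting bound (Theorem 2).
- We give an estimator that attains the optimal order of error without knowing the noise level (Corollary 1).

## 2 Preliminaries

**Dictionary Learning.** Fix $0<\rho<\alpha<1$ and $\gamma>0$, and let $m\to\infty$ with $d/m\to\alpha$ and $N/m\to\gamma$. We observe
$$Y=AX+E,\qquad A\in\mathbb R^{d\times m},\quad X\in\mathbb R^{m\times N}.\tag{1}$$
Here $X_{ij}=B_{ij}g_{ij}$, the $B_{ij}$ are Bernoulli($\rho$), and the $g_{ij}$ and the entries of $A$ are $\mathcal N(0,1/m)$, all independently. We write $G$ for the support of $X$, $x_j$ for its $j$th column, and $S_j$ for the support of $x_j$. The *counting bound* is
$$\gamma^*=\frac{\alpha}{\alpha-\rho}.$$

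**Notation.** For a matrix $M$, we write $\|M\|$ for its operator norm, $s_l(M)$ for its singular values, $M_J$ for its columns in $J$, and
$$|M|=\|M\|_F/\sqrt m .$$
For pairs, $|(M,M')|^2=|M|^2+|M'|^2$. A matrix is $O(\sigma)$ if $|M|\le C\sigma$. The projection onto the orthogonal complement of the row space of $M$ is $P_M$. We set $\operatorname{dist}(A',A)=\min_\Sigma|A'\Sigma-A|$, where $\Sigma$ ranges over signed permutation matrices.

Constants $c,C>0$ depend only on $(\alpha,\rho,\gamma)$ and may change between occurrences. "Whp" means with probability tending to one as $m\to\infty$, with all other parameters fixed.

## 3 Identifiability Theory

### 3.1 Above the Counting Bound

**Formulation.** Let $\gamma>\gamma^*$. Fix $\alpha_0\in(\rho,\alpha)$ with $\gamma>\alpha_0/(\alpha_0-\rho)$. For any dictionary $A'$, let $A'_0$ be its first $\lfloor\alpha_0m\rfloor$ rows and $A'_1$ the remaining rows.

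Let $C_0$ be a large constant and let $\varepsilon_m\to0$ slowly. A pair $(A',X')$ has *defect at most $D$* if some orthogonal projection $\Pi$ of rank at most $D$ satisfies
$$|(\dot A,\dot X)|\le C_0\big(|\dot AX'+A'\dot X|+|\Pi(\dot A,\dot X)|\big)\tag{2}$$
for all $\dot A$ and all $\dot X$ supported in the support of $X'$. We call a pair *regular* if it has the following properties.

- **R1 (Scale and sparsity).** We have $\|A'\|,\|X'\|\le C_0$ and $s_m(X')\ge1/C_0$. The column norms of $A'$ are within $\varepsilon_m$ of $\sqrt\alpha$. At most a fraction $\rho+\varepsilon_m$ of each row and each column of $X'$ is nonzero.
- **R2 (Few degenerate directions).** The pair $(A'_0,X')$ has defect at most $\varepsilon_mm^2$.
- **R3 (Sufficient variability).** Let $1\le k\le s\le m$. Suppose $U=ZW$ has $k$ orthonormal columns, $Z$ has $s$-sparse columns, and $\|Z\|_F^2\|W\|_F^2\le k^2\sqrt{m/s}/C_0$. Then $\|A'U\|_F^2\ge k/C_0$.

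The regular pairs form a deterministic class that is invariant under signed permutations.

**Theory.** Regularity is not an assumption on the data. We prove that the true pair is regular, so an estimator may restrict its search to this class.

**Theorem 1 (Dimension-Free Stability).** *Let $\gamma>\gamma^*$. For suitable $C_0$ and $\varepsilon_m$, there are a constant $C$ and a sequence $\delta_m\to0$ such that the following holds whp. The pair $(A,X)$ is regular, and every regular pair satisfies*
$$\min_\Sigma\big|(A'\Sigma-A,\ \Sigma^\top X'-X)\big|\le C\,|A'X'-AX|+\delta_m .$$

The proof is in Appendix B. By a support analysis, it suffices to show that the row spaces of $X$ and $X'$ are close. We do so in three steps.

1. The first rows of the data leave a short list of candidates, and the held-out rows test them. The row spaces then agree up to a low-rank error.
2. That error can be written using a very sparse matrix.
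3. By R3, such an error cannot be hidden in the kernel of the dictionary.

The second step rests on a fact that also appears in Ng et al. (2025): a quantity independent of a binary variable has the same law under both of its values. Here the binary variable is $B_{ij}$. The error in entry $(i,j)$ is nearly independent of it and usually vanishes when $B_{ij}=0$. It must therefore usually be negligible when $B_{ij}=1$ as well.

### 3.2 Lower Bounds and the Case below the Counting Bound

**Formulation.** *Gaussian noise of level $\sigma$* means that $E$ has i.i.d. $\mathcal N(0,\sigma^2/m)$ entries, independent of $(A,X)$. After multiplication by $\sqrt m$, this is the model of Krzakala et al. (2013) with noise variance $\sigma^2$. The signal-to-noise ratio per entry is $\rho/\sigma^2$ and does not grow with $m$.

**Theory.** Neither the rate nor the threshold in Theorem 1 can be improved.

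**Theorem 2 (Lower Bounds).** *Under Gaussian noise, there is $c>0$ such that the following hold for every sequence of estimators, even if they are given $G$.*

*(a) For every fixed $\sigma\in(0,1]$, whp $\operatorname{dist}(\hat A,A)\ge c\sigma$.*

*(b) If $\gamma<\gamma^*$, then for every fixed $\sigma>0$, whp $\operatorname{dist}(\hat A,A)\ge c$.*

The proof is in Appendix C. Part (b) says more than a parameter count does. The count rules out exact recovery, but leaves open the possibility of vanishing error.

## 4 Dictionary Estimation

Let $(\hat A,\hat X)$ minimize $|Y-A'X'|$ over regular pairs, to within $1/m$. This estimator needs no initialization and no knowledge of the noise. Under Gaussian noise, let $\operatorname{MMSE}_m(\sigma)$ be the infimum of $\mathbb E\operatorname{dist}(\tilde A,A)^2$ over all estimators $\tilde A(Y)$.

**Corollary 1 (Noise-Sensitivity Transition).** *If $\gamma>\gamma^*$, then whp, simultaneously for all noise matrices $E$, the pair $(\hat A,\hat X)$ is within $C|E|+o(1)$ of $(A,X)$ up to a signed permutation. Moreover, for every $\sigma\in(0,1]$ and all large $m$,*
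$$c\sigma^2\le\operatorname{MMSE}_m(\sigma)\le C\sigma^2\quad\text{if }\gamma>\gamma^*,\qquad\qquad c\le\operatorname{MMSE}_m(\sigma)\le C\quad\text{if }\gamma<\gamma^* .$$

The proof is in Appendix D.

## 5 Conclusion

In the proportional regime, an overcomplete dictionary can be recovered stably as soon as the observations outnumber the unknowns by a constant factor greater than one. The optimal squared error drops at that point from a constant to the order of the noise variance. The result is statistical: our estimator is an exhaustive search. We do not determine the leading constant or the behavior at $\gamma=\gamma^*$.

# Appendices

## A Extended Discussion of Related Works

### A.1 Uniqueness and Stability of Dictionaries

For $k$-sparse codes, Aharon et al. (2006) proved uniqueness from $(k+1)\binom mk$ samples. Cohen and Gillis (2019) obtained polynomial bounds for complete dictionaries. Sitharam et al. (2014) studied local uniqueness at the parameter count, with known supports. These results are noiseless.

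The closest stability theorem is that of Garfinkle and Hillar (2019). It gives error linear in the noise from $m(k-1)\binom mk+m$ samples, assuming injectivity on $k$-sparse vectors. In our regime this assumption forces $2\rho\le\alpha$. Peng et al. (2026) also recover atoms under a condition on $2k$-sparse vectors. Theorem 1 allows every $\rho<\alpha$ and uses an asymptotically optimal number of samples. In exchange, it concerns random instances and average error over the atoms.

### A.2 Noise Sensitivity and Proof Techniques

For a known dictionary, noise-sensitivity transitions were studied by Donoho et al. (2011) and Wu and Verdú (2012). Lemma 1 is a standard fact of this kind. Lemma 2 is a quantitative form of the sparsest-rows principle of Spielman et al. (2012), proved with the compressible/incompressible decomposition of Rudelson and Vershynin (2009). Property R3 is a Euclidean analogue of a property of random codes used by Kalachev and Panteleev (2022). Using extra dimensions to pass from local to global uniqueness has a precedent in rigidity theory (Jordán, 2017).

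## B Proof of Identifiability Theory: Above the Counting Bound

We use the following standard facts (Vershynin, 2018; Candès and Plan, 2011).

- **F1.** Whp, $\|A\|,\|X\|\le C$, $s_d(A)\ge c$ and $\|B-\mathbb EB\|\le C\sqrt m$. If $\gamma>1$, then R1 holds whp.
- **F2.** A Gaussian vector in $\mathbb R^n$ with covariance at least $v^2I$ lies in a given ball of radius $r$ with probability at most $(Cr/(v\sqrt n))^n$.
- **F3.** For $\tau\le1$, a subset of the unit ball of an $n$-dimensional normed space has a $\tau$-net of size $(3/\tau)^n$. The matrices with $O(m)$ rows and columns, rank at most $k$ and norm at most one have a $\tau$-net of size $(C/\tau)^{Ckm}$. This holds for both $\|\cdot\|$ and $|\cdot|$.
- **F4 (Maurey).** A convex combination of vectors of Euclidean norm at most $r$ is within $r/\sqrt n$ of an average of $n$ of them, with repetitions allowed.
- **F5 (Mirsky).** $\sum_l(s_l(M)-s_l(M'))^2\le\|M-M'\|_F^2$.

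Lemmas 1, 3 and 6 do not require $\gamma>\gamma^*$. Elsewhere we assume it. It implies $(1-\rho)\gamma>1$, so we can fix $0<\eta<\rho(1-\rho)/4$ with $(1-\rho-3\eta)\gamma>1$.

### B.1 Technical Lemmas

**Lemma 1 (Known dictionary).** *Whp, $\|A(x-x_j)\|\ge c\|x-x_j\|$ for every $j$ and every $x$ with at most $(\rho+\alpha)m/2$ nonzero entries. In particular, every $A_{S_j}$ has least singular value at least $c$.*

*Proof.* Given $X$, the differences lie in at most $N2^m$ subspaces, each of dimension at most $k=(\rho+\alpha)m/2+1$. Consider the event that $\|A\|\le C$ and some unit vector in these subspaces has image of norm at most $\tau$. By F2 and F3, its probability is at most $N2^m(3/\tau)^k(C\tau)^d$. Since $d-k\ge cm$, this tends to zero for a small constant $\tau$. ∎

**Lemma 2 (Sparse vectors in the row space).** *For $l\in\mathbb R^m$, let $l^-$ be $l$ with one entry of largest modulus set to zero. Whp,*
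$$\|l^\top X_\Omega\|\ge c\|l^-\|\quad\text{for all }l\text{ and all }\Omega\subseteq[N]\text{ with }\#\Omega\ge(1-\rho-\eta)N .$$
*Also, whp $s_m(X_J)\ge c$ for all $J$ with $\#J^c\le\eta N/2$.*

*Proof.* Let $i$ be the deleted coordinate, and normalize $v=l^-$ to have norm one. Let $\nu$ be the norm of $v$ outside its $K$ largest entries. We choose constants $K$, $\nu_0\le1/2$ and $\tau$, in that order.

*Case $\nu\ge\nu_0$.* Let $p$ be the vector $(v_k^2)_k$, capped at its $K$th largest entry. Then $\|p\|_1\ge\nu_0^2$ and $\|p\|_2^2\le\|p\|_1^2/K$. By F1, at most $Cm/K$ columns satisfy $\sum_kB_{kj}p_k<\rho\|p\|_1/2$. Choose $K$ so that this number is at most $\eta N$.

Condition on $B$ and on row $i$ of $X$. At least $(1-\rho-2\eta)N$ entries of $v^\top X_\Omega$ are independent Gaussians with variance at least $\rho\nu_0^2/(2m)$. By F2, this vector lies within $C\tau$ of the span of row $i$ of $X_\Omega$ with probability at most $(C\tau/\nu_0)^{(1-\rho-3\eta)N}$. For small $\tau$, we can take a union bound over $i$, $\Omega$ and a $\tau$-net of these vectors $v$. There are at most $m2^N(3/\tau)^m$ choices. The bound on $\|X\|$ extends the conclusion from the net to all $v$.

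*Case $\nu<\nu_0$.* Let $l'$ keep coordinate $i$ of $l$ and the $K$ largest entries of $v$. Two entries of $l'$ have modulus at least $1/(2\sqrt K)$. With $b=\eta/(2\sqrt K)$, it follows that
$$\mathbb P\big(|l'^\top x_j|\le b/\sqrt m\big)\le(1-\rho)^2+\eta .$$
Apply the VC inequality to slabs in $\mathbb R^{K+1}$, with a union bound over the at most $m^{K+1}$ supports. Whp, for all such $l'$, this event occurs in at most $((1-\rho)^2+2\eta)N$ columns. At least $\eta N$ columns of $\Omega$ avoid it, so $\|l'^\top X_\Omega\|\ge b\sqrt{\eta N/m}$. Choose $\nu_0$ so that $\|X\|\nu_0$ is at most half of this.

For the last claim, whp every row of $X$ has at least $\rho N/2$ entries of modulus at least $c/\sqrt m$. Every row of $X_J$ then has norm at least $c$. Hence $c|l_i|\le\|l^\top X_J\|+C\|l^-\|\le C\|l^\top X_J\|$. ∎

**Lemma 3 (Spectrum of the linearization).** *Let $\lambda=\gamma/\gamma^*\ne1$. For large $C_0$, whp $(A,X)$ has defect at most $(1-\lambda)_+dm+o(m^2)$.*

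*Proof.* Put $T=(AA^\top)^{-1/2}$ and $Q=TA$, with columns $q_i$. Let $\Pi_S$ project onto the orthogonal complement of $\{q_i:i\in S\}$. Set $\beta=1-\rho/\alpha$, so that $\lambda=\gamma\beta$.

*Step 1: The mean projection is nearly scalar.* Fix $S$ of size $s<d$. For $i\notin S$, let $v_i=\Pi_Sq_i$ and $\ell_i=\|v_i\|^2$. Then
$$\Pi_{S\cup\{i\}}=\Pi_S-v_iv_i^\top/\ell_i,\qquad\sum_{i\notin S}v_iv_i^\top=\Pi_S .$$
The matrix $Q^\top\Pi_SQ$ projects onto the vectors in the row space of $A$ that vanish on $S$. This is a uniformly random $(d-s)$-dimensional subspace of $\mathbb R^{S^c}$. So $\ell_i$ is $\mathrm{Beta}(\frac{d-s}2,\frac{m-d}2)$, with mean $\bar\ell=\frac{d-s}{m-s}$ and $\mathbb E|\ell_i/\bar\ell-1|\le\sqrt{2/(d-s)}$.

The average of $\Pi_{S\cup\{i\}}$ over $i\notin S$ is therefore $(1-\frac1{d-s})\Pi_S$, up to an error of expected nuclear norm at most $\sqrt{2/(d-s)}$. By induction, the average of $\Pi_S$ over sets of size $s$ is $(1-s/d)I$, up to expected nuclear norm $3\sqrt d$. Since $\#S_j/d\to\rho/\alpha$ in probability,
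$$\mathbb E\big\|\mathbb E[\Pi_{S_j}\mid A]-\beta I\big\|_*=o(d).\tag{3}$$

*Step 2: Moments.* Let $H=\sum_j\Pi_{S_j}\otimes x_jx_j^\top$. With cyclic indices,
$$\frac{\operatorname{tr}H^q}{dm}=\frac1m\sum_{\mathbf i\in[m]^q,\ \mathbf j\in[N]^q}\frac{\operatorname{tr}(\Pi_{S_{j_1}}\cdots\Pi_{S_{j_q}})}{d}\prod_{l=1}^qX_{i_lj_l}X_{i_lj_{l+1}} .$$
The normalized traces are bounded by one and do not depend on the $g_{ij}$. The usual count of closed bipartite walks therefore applies (Bai and Silverstein, 2010, §3.1). A walk that uses some edge only once has mean zero. Walks with at most $q$ vertices contribute $O(1/m)$ in total. The remaining walks traverse a tree twice. For these, the equalities among $\mathbf j$ form a noncrossing partition, and each such partition with $b$ blocks accounts for $(1+o(1))N^bm^{q+1-b}$ walks.

Conditioning the $q$ bits on a tree to equal one changes the normalized trace by $O(1/d)$. In a noncrossing word, after equal neighbors are merged using $\Pi_S^2=\Pi_S$, some index occurs exactly once. Integrating out such indices one at a time with (3) shows that the expected normalized trace is $\beta^b+o(1)$.

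The $q$th moment thus tends to $\rho^q\sum_\pi\lambda^{\#\pi}$, summed over noncrossing partitions. These are the moments of the Marchenko–Pastur law with mass $(1-\lambda)_+$ at zero and the remaining mass in $[\rho(1-\sqrt\lambda)^2,\rho(1+\sqrt\lambda)^2]$.

*Step 3: The defect.* Let $D$ count the eigenvalues of $H$ below $\rho(1-\sqrt\lambda)^2/2$. Then $\mathbb ED/(dm)\to(1-\lambda)_+$. Also $D\ge(dm-\sum_j\operatorname{rank}\Pi_{S_j})_+$, and this lower bound divided by $dm$ has the same limit in probability. Markov's inequality, applied to the difference, gives $D=(1-\lambda)_+dm+o(m^2)$ whp.

Let $V=\dot AX+A\dot X$, with $\dot X$ supported in $G$. Suppose $T\dot A$ is orthogonal to these $D$ eigenvectors. Then
$$\|TV\|_F^2\ge\sum_j\|\Pi_{S_j}T\dot Ax_j\|^2\ge c\|T\dot A\|_F^2 .$$
By F1, $|\dot A|\le C|V|$. By Lemma 1, $|\dot X|\le C|A\dot X|\le C|V|$. These bounds hold on a subspace of codimension $D$. The map $(\dot A,\dot X)\mapsto V$ is bounded, so (2) holds with $\Pi$ projecting onto the orthogonal complement of that subspace. ∎

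**Lemma 4 (Low-rank matrices built from sparse columns).**

*(a) For large $C_0$, whp $A$ satisfies R3.*

*(b) Let $(A',X')$ be regular, $\theta\in(0,1)$ and $t\in(0,1/2]$. Suppose $Z$ has at most $\theta m$ nonzero entries per column and $|Z|\le t$. Suppose $\|P\|,\|R\|\le1$ and $\operatorname{rank}R\le\theta m$. Then*
$$|R|\le C\Big(|A'R|+|ZP-R|+\theta^{1/4}\,t\sqrt{\log(1/t)}\Big).$$

*Proof.* (a) The constants in this part do not depend on $C_0$. Fix $k\le s$, and put $r^2=16k^2\sqrt{m/s}/C_0$. If an admissible $U$ exists, then $k=\|U\|_*\le\|Z\|_F\|W\|_F\le r/4$.

Consider the matrices $rzw^\top$, where $z$ ranges over $\frac12$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, and $w$ over a $\frac12$-net of the unit sphere of $\mathbb R^k$. There are at most $\binom ms6^{2s}\le e^{C\sqrt{sm}}$ of them. The convex hull of a $\frac12$-net contains the ball of radius $\frac12$. Expanding $ZW$ into rank-one terms therefore places every admissible $U$ in the convex hull of these matrices.

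Apply F4 with $n=\lceil r^2/(\kappa^2k)\rceil$, where $\kappa<1$. The admissible matrices have a Frobenius $2\kappa\sqrt k$-net, consisting of admissible matrices, of size $\exp(Ckm/(\kappa^2C_0))$. For each net point, $m\|AU\|_F^2$ is $\chi^2_{dk}$, so $\|AU\|_F\ge\sqrt{\alpha k}/2$ except with probability $e^{-ckm}$. Choose $\kappa$ so that $2\kappa\|A\|\le\sqrt\alpha/4$ under F1, and then take $C_0$ large. A union bound over the net and over $(k,s)$ proves the claim.

(b) Let $M=ZP$. By F5, the singular values of $M$ that exceed $2$ or have index above $\theta m$ contribute at most $4|M-R|^2$ to $|M|^2$. Of the others, those below $t$ contribute at most $\theta t^2$. Split the rest into $C\log(1/t)$ dyadic groups.

Consider a group of $k$ values in $[b,2b]$. Its left singular vectors form a matrix $U=ZW$ with $\|W\|_F^2\le k/b^2$. If $kb^2\ge C_0\sqrt\theta\,t^2m$, then R3 applies with $s=\lfloor\theta m\rfloor$, and the group contributes at least $kb^2/C_0$ to $\|A'M\|_F^2$. Otherwise, it contributes at most $4C_0\sqrt\theta\,t^2$ to $|M|^2$. Summing over the groups,
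$$|M|^2\le C\big(|A'M|^2+|M-R|^2+\sqrt\theta\,t^2\log(1/t)\big).$$
The triangle inequality finishes the proof. ∎

By F1, Lemma 3 applied to $A_0$, and Lemma 4(a), we can now fix $C_0$ and $\varepsilon_m$ so that $(A,X)$ is regular whp.

**Lemma 5 (Linear identifiability suffices).** *Whp, for every regular pair and every $J$ with $\#J^c\le\eta N/2$,*
$$\operatorname{dist}(A',A)\le C(e+\varepsilon_m),\qquad\text{where } e=|X'_JP_{X_J}|+|A'X'-AX| .$$

*Proof.* Choose $L$ with $|X'_J-LX_J|\le e$, and let $K$ keep only a largest entry in each row of $L$. Apply Lemma 2 to each row of $L$, taking $\Omega$ to be the zeros in $J$ of the corresponding row of $X'$. This gives $|L-K|\le Ce$. Hence $|(A-A'K)X_J|\le Ce$, and $s_m(X_J)\ge c$ gives $|A-A'K|\le Ce$.

It follows that $K$ has at most $Ce^2m$ zero columns. Since $K$ has at most $m$ nonzero entries, at most that many columns have two or more. The remaining columns pair distinct columns $a_i$ of $A$ with distinct columns $a'_k$ of $A'$. By R1,
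$$\min_\pm\|a_i\pm a'_k\|\le2\|a_i-K_{ki}a'_k\|+2\varepsilon_m .$$
Pair the other $Ce^2m$ columns arbitrarily, at bounded cost each. ∎

**Lemma 6 (Covering approximate solutions).** *Let $0<\sigma\le t$. Let $\mathcal S$ be a set of pairs with a common code support, operator norms at most $C_0$, and defect at most $D$. Suppose that, in the norm $|\cdot|$, $\mathcal S$ has diameter at most $2t$ and its products have diameter at most $2\sigma$. Then $\mathcal S$ contains a $C\sigma$-net of size at most $e^{Ct^2m^2}(Ct/\sigma)^D$.*

*Proof.* Let $r=1/(4C_0)$. In each factor, the difference from a fixed member of $\mathcal S$ has at most $Ct^2m$ singular values above $r/4$. By F3, $\mathcal S$ splits into $e^{Ct^2m^2}$ cells, in each of which both factors have operator-norm diameter at most $r$.

Fix a cell and a member $(A^*,X^*)$, with projection $\Pi$ from (2). Let $(\dot A,\dot X)$ be the difference of two members $(A',X')$ and $(A'',X'')$. Then
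$$A'X'-A''X''=\dot AX'+A''\dot X$$
is within $2r|(\dot A,\dot X)|$ of $\dot AX^*+A^*\dot X$. So (2) gives
$$|(\dot A,\dot X)|\le2C_0\big(2\sigma+|\Pi(\dot A,\dot X)|\big).$$
It remains to take a $\sigma$-net of the image of the cell under $\Pi$. ∎

**Lemma 7 (The row spaces agree up to low rank).** *Fix $0<\sigma\le t\le C$ with $\sigma\le1/2$. Whp, every regular pair with $|(A'-A,X'-X)|\le t$ and $|A'X'-AX|\le\sigma$ has the following properties.*

*(a) The support $G'$ of $X'$ satisfies $\#(G\triangle G')\le Ct^{2/3}m^2$.*

*(b) $|X'P_X|\le C/\sqrt{\log(1/\sigma)}$.*

*(c) $X'P_X$ is within $C\sigma$ of a matrix of rank at most $C\sqrt t\,m$.*

*Proof.* Whp, at most $Ct^{2/3}m^2$ nonzero entries of $X$ have modulus below $t^{2/3}/\sqrt m$. Since $|X'-X|\le t$, at most $t^{2/3}m^2$ of the other nonzero entries vanish in $X'$. Also $\#G'\le\#G+o(m^2)$. This proves (a), and leaves at most $e^{C\sqrt t\,m^2}$ choices of $G'$.

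Condition on $(A_0,X)$. Consider all $(A'_0,X')$ that come from regular pairs and satisfy
$$|(A'_0-A_0,X'-X)|\le t,\qquad|A'_0X'-A_0X|\le\sigma .$$
This set does not depend on $A_1$. By R2 and Lemma 6, applied to each support, it contains a $C\sigma$-net of size $e^{C\sqrt t\,m^2}$.

For a net point with code matrix $X''$, let $M=XP_{X''}$ have singular values $s_l$. Then $m^2|A_1M|^2$ is distributed as $\sum_ls_l^2\chi_l^2$, where the independent chi-squared variables have $d_1\ge cm$ degrees of freedom. With $\mu=\sqrt t/\sigma^2$, the Chernoff bound gives
$$\mathbb P(|A_1M|\le C\sigma)\le e^{C\sqrt t\,m^2}\prod_l(1+\mu s_l^2)^{-d_1/2}.$$
By a union bound, whp every net point with $|A_1M|\le C\sigma$ satisfies
$$\frac1m\sum_l\log(1+\mu s_l^2)\le C\sqrt t.\tag{4}$$

Now take a pair as in the statement, and a net point within $C\sigma$ of it. Then $A_1X=A'_1X''+O(\sigma)$, so $|A_1M|\le C\sigma$ and (4) applies. It has two consequences:

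- Since $s_l\le C_0$ and $\mu\ge1/\sigma$, concavity of the logarithm gives $|M|^2\le C/\log(1/\sigma)$.
- At most $C\sqrt t\,m$ indices have $\mu s_l^2>1$. The others contribute at most $C\sqrt t/\mu=C\sigma^2$ to $|M|^2$.

By R1, the singular values of both $XP_{X''}$ and $X''P_X$ are within constant factors of the sines of the principal angles between the two row spaces. Finally, $X'P_X=X''P_X+O(\sigma)$. This proves (b) and (c). ∎

**Lemma 8 (Independence from the support).** *Fix $\theta\in(0,1/2)$. Whp, the following holds for every $L$ with zero diagonal, every $R$ of rank at most $\theta m$, and every set $T$ of at most $\theta m^2$ positions, provided $|L|,|R|\le1$. Put $V=LX+R$, and let $e$ be the norm $|\cdot|$ of the part of $V$ outside $G\cup T$. Then some $Z$ with at most $C\theta^{1/4}m^2$ nonzero entries satisfies*
$$|Z|\le|V|,\qquad|V-Z|\le C(e+\theta^{1/8}).$$

*Proof.* Call a row *heavy* if it contains more than $\eta N/3$ positions of $T$. There are at most $C\theta m$ heavy rows. By moving these rows of $LX$ into $R$, we may assume that $L$ vanishes on them, with $\operatorname{rank}R\le C\theta m$ and $|R|\le C$.

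Split the columns into at most $C$ fixed folds of size at most $\eta N/3$. Fix a fold $F$, and condition on $X_{F^c}$.

*Step 1: A short list.* Let $R_0$ range over a $\theta$-net of the possible $R$. For each $(T,R_0)$, let $\Omega$ be the set of positions outside $G\cup T$ whose columns are not in $F$. Choose $L_0$ to minimize the norm of $L_0X+R_0$ on $\Omega$, among matrices with zero diagonal, zero heavy rows and $|L_0|\le1$. This list depends only on $X_{F^c}$. By F3, it has at most $\exp(h)$ members, where $h=C\theta\log(1/\theta)m^2$.

Let $i$ be a row that is not heavy. Whp its positions $\Omega_i$ in $\Omega$ number at least $(1-\rho-\eta)N$, and row $i$ of $X$ vanishes on them. Given $l$ with $l_i=0$, apply Lemma 2 after replacing $l_i$ by a very large number. This gives $\|l^\top X_{\Omega_i}\|\ge c\|l\|$. Consequently, if $|R-R_0|\le\theta$, the minimality of $L_0$ gives $|L-L_0|\le C(e+\theta)$.

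*Step 2: Independence.* Let $q=\lceil\theta^{-1/4}\rceil$. For each list member, partition $[m]$ into $q$ groups so that the diagonal blocks of $L_0$ together have norm $|\cdot|$ at most $q^{-1/2}$. A random partition achieves this in mean square, because $L_0$ has zero diagonal. Delete these blocks to obtain $L_1$, and put $V'=L_1X+R_0$. For the list member that approximates $V$,
$$|V-V'|\le C(e+\theta^{1/8}).\tag{5}$$
For every list member and each of its groups $I$, the block $V'_{I\times F}$ is independent of the bits $B_{I\times F}$.

*Step 3: Comparing the two values of the bit.* Let $u^2=\theta^{-1/4}/m$, $\psi(x)=\min(x^2,u^2)$ and $\Psi_I=\sum_{I\times F}\psi(V'_{ij})$. By Hoeffding's inequality,
$$\sum_{I\times F}(B_{ij}-\rho)\,\psi(V'_{ij})\le\sqrt{hu^2\Psi_I}$$
except with probability $\exp(-2h)$. Whp this holds for all list members and groups. Since $1-\rho=(1-B_{ij})+(B_{ij}-\rho)$, it implies
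$$\Psi_I\le C\sum_{I\times F}(1-B_{ij})\,\psi(V'_{ij})+Chu^2 .$$
Sum over the groups, bound the terms in $T$ by $u^2$, and use (5) together with $\psi(x)\le2\psi(y)+2(x-y)^2$. Summing also over the folds gives
$$\frac1m\sum_{i,j}\psi(V_{ij})\le C\Big(e^2+\theta^{1/4}+\frac{u^2(\#T+qh)}m\Big)\le C(e^2+\theta^{1/4}).$$
Let $Z$ keep the entries of $V$ of modulus above $u$. There are at most $\|V\|_F^2/u^2\le C\theta^{1/4}m^2$ of them, and the last display bounds $|V-Z|^2$. ∎

### B.2 Proof of Theorem 1

Fix $\sigma\in(0,\sigma_0]$, where $\sigma_0$ is a small constant. We show that whp every regular pair with $|A'X'-AX|\le\sigma$ is within $C\sigma$ of the truth, up to a signed permutation. We may assume that $m$ is large enough that $\varepsilon_m\le\sigma$.

Align the pair so that $|A'-A|=\delta:=\operatorname{dist}(A',A)$, and put $\Delta=X'-X$. Lemma 1 gives $|\Delta|\le C|A\Delta|\le C(\delta+\sigma)$. We can therefore choose $t\in\{\sigma,2\sigma,4\sigma,\dots\}$ with
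$$|(A'-A,\Delta)|\le t\le C(\delta+\sigma).\tag{6}$$
Since $\delta\le C$, only finitely many values of $t$ occur, and the lemmas hold whp for all of them.

*A first estimate.* Lemma 7(b) and Lemma 5, with $J=[N]$, give $t\le C/\sqrt{\log(1/\sigma)}$. By the choice of $\sigma_0$, we may assume that $t$ is below any required constant.

*The error is nearly sparse.* Put $\theta=C\sqrt t$, with $C$ large enough for Lemma 7(a) and (c). Write $\Delta X^+=\Lambda+L$, where $X^+$ is the pseudoinverse, $\Lambda$ is diagonal, and $L$ has zero diagonal. Let $R$ be the best approximation of $\Delta P_X=X'P_X$ of rank at most $\theta m$. By Lemma 7(c),
$$\Delta=\Lambda X+LX+R+O(\sigma),\qquad|L|,|R|\le Ct,\qquad\|R\|\le C.\tag{7}$$
The matrix $\Delta-\Lambda X$ vanishes outside $G\cup G'$, so $V=LX+R$ is $O(\sigma)$ there. Apply Lemma 8 with $T=G'\setminus G$, after dividing by $Ct$. We obtain a matrix $Z$ with at most $C\theta^{1/4}m^2$ nonzero entries such that
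$$|Z|\le Ct,\qquad|V-Z|\le C(\sigma+\theta^{1/8}t).$$

*The dictionary detects the error.* Let $J$ be the set of columns in which $Z$ has at most $\theta^{1/8}m$ nonzero entries. Then $\#J^c\le C\theta^{1/8}m\le\eta N/2$. Put $P=P_{X_J}$. Since $X_JP=0$, equation (7) gives
$$V_JP=R_JP,\qquad X'_JP=R_JP+O(\sigma).$$
Also $A'X'_JP=(A'X'-AX)_JP=O(\sigma)$, so $|A'R_JP|\le C\sigma$. Apply Lemma 4(b) to $Z_J$, $P$ and $R_JP$, with parameter $\theta^{1/8}$ and after a constant rescaling. This yields
$$|X'_JP|\le C\Big(\sigma+\theta^{1/8}t+\theta^{1/32}\,t\sqrt{\log(1/t)}\Big)\le C\sigma+Ct^{1+1/65}.$$

*Conclusion.* Lemma 5 and (6) now give $t\le C\sigma+Ct^{1+1/65}$. By the first estimate, the last term is at most $t/2$. Hence $t\le C\sigma$.

For $\sigma>\sigma_0$ the same bound is trivial, because regular pairs are bounded. Finally, apply the result to $\sigma=2^{-k}$ for all $k\le k_m$, where $k_m\to\infty$ slowly enough that all these events hold whp. The theorem follows with $\delta_m=C2^{-k_m}$. ∎

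## C Proof of Identifiability Theory: Lower Bounds

*Proof of Theorem 2.* (a) Reveal $X$ to the estimator. Given $(X,Y)$, the rows of $A$ are independent Gaussians with covariance $m^{-1}(I+XX^\top/\sigma^2)^{-1}$. Whp this is at least $c\sigma^2I/m$. By F2, the posterior probability that $\operatorname{dist}(\hat A,A)\le\kappa\sigma$ is at most $2^mm!\,(C\kappa)^{dm}$. This tends to zero for a small constant $\kappa$.

(b) Let $\delta\le1$ be a small constant, chosen below. We may assume $\sigma\le\delta$, since an estimator can simulate a higher noise level. We may also condition on any randomness that the estimator uses.

Condition on $G$. The unknowns form a vector of $n=dm+\#G$ independent $\mathcal N(0,1/m)$ entries, and there are $p=dN$ observations. Call a pair with support $G$ *good* if:

- both operator norms are at most $C_0$;
- every $A_{S_j}$ has least singular value at least $c$;
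- its defect is at most the bound $D$ of Lemma 3.

Whp the true pair is good, and
$$D=\big(\alpha-\gamma(\alpha-\rho)\big)m^2+o(m^2)=n-p+o(m^2),\qquad D\ge cm^2 .$$

For a fixed observation $y$, let $\mathcal S_y$ be the set of good pairs with $|A'X'-y|\le C\sigma$ and $\operatorname{dist}(\hat A(y),A')\le\delta$. Split it into $2^mm!$ parts according to the optimal signed permutation. Two pairs in the same part satisfy $|A'-A''|\le2\delta$ and
$$c|X'-X''|\le|A'(X'-X'')|\le C\delta .$$
By Lemma 6, $\mathcal S_y$ is covered by $C^{m^2}(\delta/\sigma)^D$ balls of radius $C\sigma$. By F2, each ball has prior probability at most $(C\sigma)^n$.

Whp $|E|\le C\sigma$ and $|Y|\le C$. The noise density is at most $(m/(2\pi\sigma^2))^{p/2}$, and the set $\{|y|\le C\}$ has volume at most $(C/\sqrt m)^p$. Integrating over $y$ gives
$$\mathbb P\big(\operatorname{dist}(\hat A,A)\le\delta\big)\le o(1)+C^{m^2}\delta^D\sigma^{n-p-D}.$$
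For fixed $\sigma$, the last factor is $e^{o(m^2)}$. The bound therefore tends to zero for a small $\delta$ that does not depend on $\sigma$. ∎

## D Proof of Corollary 1

Let $\gamma>\gamma^*$. When $(A,X)$ is regular, $|Y-\hat A\hat X|\le|E|+1/m$, and so $|\hat A\hat X-AX|\le2|E|+1/m$. Theorem 1 gives the first claim, on an event that does not involve $E$.

Under Gaussian noise, $\mathbb E|E|^2\to\alpha\gamma\sigma^2$. Since $|\hat A|\le C$ and $\mathbb E|A|^4\le C$, the exceptional event contributes $o(1)$ to the risk. Hence $\operatorname{MMSE}_m(\sigma)\le C\sigma^2$ for large $m$.

For $\gamma<\gamma^*$, the zero estimator has risk at most $C$. Both lower bounds follow from Theorem 2. ∎
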